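\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}

\title{The Price of Strategyproofness for Randomized Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data often comes from agents who care how the learned classifier labels their own examples. Empirical risk minimization gives such agents a reason to lie, and a strategyproof learner must give up some accuracy to remove it. We ask how much must be given up when the learner may randomize freely and truthful reporting only has to be optimal in expectation. In particular, must the loss grow with the dimension? We show that it must. If each agent reports at most $k$ labeled examples, then every randomized strategyproof mechanism for halfspaces in $\R^d$ has approximation ratio $\Omega(k\min\{k,d\})$. The same bound holds for a class of at most $2^d$ classifiers. For $k\ge d$, this determines the optimal worst-case ratio for classes of that size to be $\Theta(kd)$, and it is tight up to a factor $O(\log k)$ for halfspaces with polynomially many agents. When the points are public and only labels can be misreported, we prove an $\Omega(k)$ lower bound already on the line. To our knowledge, no earlier lower bound for classification that is strategyproof in expectation grows with the dimension. The proofs are elementary and use no characterization of strategyproof rules.
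\end{abstract}

\section{Introduction}

Learning algorithms are increasingly trained on data pooled from parties with a stake in the result. Suppose that several clinics contribute records to one diagnostic rule that all of them will use. Each clinic wants the rule to be right on its own cases. If the rule is chosen to minimize the total number of mistakes, then a clinic can sometimes do better by altering what it submits. A learning mechanism is \emph{strategyproof} if this never happens~\cite{DFP10,MPR12}. Its quality is measured by its \emph{approximation ratio}, the worst-case factor by which its number of mistakes exceeds that of the best classifier in the class.

When all agents label the same points, the problem is well understood. Letting one random agent choose the classifier gives a ratio below three for every class, and this is optimal~\cite{MPR12,MAMR11}. Meir, Procaccia, and Rosenschein~\cite{MPR10} initiated the study of the general case, where each agent has its own set of at most $k$ points. They ruled out a constant ratio and analyzed a random dictatorship for linear classifiers on the line. The best ratio that a randomized mechanism can achieve in higher dimensions was left open.

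There is reason to hope that randomization removes any dependence on the dimension. An agent who minimizes its expected loss can be deterred by a small chance of a bad outcome, so lotteries can play the role of payments. In linear regression with one point per agent, randomization does give a dimension-free ratio~\cite{HPMTC26}.

Deciding whether the same is possible in classification raises two difficulties. First, the classical impossibility theorems for lotteries~\cite{Gib77,Hyl80} need arbitrary real utilities, whereas a data set of size $k$ expresses only a coarse set of preferences with many ties. Second, those theorems produce one random dictator, and one dictator accounts only for a factor of $k$. A bound of order $kd$ requires showing that a single agent can overrule $\Omega(d)$ other agents \emph{at the same time}.

\subsection{Our contributions}

We prove lower bounds against all mechanisms that are strategyproof in expectation. Table~\ref{tab:results} collects them, together with an upper bound that shows when they are tight.

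\medskip\noindent{\bf A limit on two agents.}
Suppose that one agent can force an outcome that a second agent dislikes. We show that the second agent then cannot fully control another decision, even when the first agent makes no threat and hardly cares about that decision (Lemma~\ref{lem:transfer}). As a first consequence, every randomized strategyproof mechanism for halfspaces has ratio $\Omega(k)$, even on the line and even if only the labels are private (Theorem~\ref{thm:public}).

\medskip\noindent{\bf Growth with the dimension.}
Our main result concerns agents who report their points as well as their labels. We prove a lower bound of $\Omega(k\min\{k,d\})$ for halfspaces in $\R^d$, and for a class of at most $2^d$ classifiers (Theorem~\ref{thm:main}). On the final hard instance, the best classifier makes just one mistake.

\medskip\noindent{\bf Tightness.}
A short argument bounds the ratio of random serial dictatorship by $1+k(1+\ln|\cH|)$ on every finite class $\cH$ (Theorem~\ref{thm:upper}). Hence, for $k\ge d$, no use of lotteries improves on this simple mechanism by more than a constant factor in the worst case over classes of size $2^d$. For halfspaces with polynomially many agents, the remaining gap is $O(\log k)$. We do not determine the ratio when $k\ll d$, nor its dependence on $d$ when points are public.

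\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|cc|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Private points}} & \textbf{Public points}\\
 & $|\cH|\le 2^d$ & halfspaces in $\R^d$ & halfspaces in $\R^d$\\
\hline
\textbf{Upper Bound} & $O(kd)$ & $O(kd\log(nk))$ & $O(kd\log(nk))$\\
\textbf{Lower Bound} & $\Omega(k\min\{k,d\})$ & $\Omega(k\min\{k,d\})$ & $\Omega(k)$\\
\hline
\end{tabular}
\caption{Worst-case approximation ratio of randomized strategyproof classification with $n$ agents and at most $k$ examples per agent. All lower bounds hold with $n=O(k^7)$.}
\label{tab:results}
\end{table}

\subsection{Related work}

The closest work is that of Meir, Procaccia, and Rosenschein~\cite{MPR10}, in which points are public. Their lower bounds come from small subdomains on which a mechanism must be dictatorial. For randomized mechanisms, their bound is linear in $k$ and is proved in a variant where agents also have private weights. Theorem~\ref{thm:public} needs no weights. They also introduced the iterative random dictator and bounded its ratio by $O(k^2)$ on the line. The mechanism in Section~\ref{sec:upper} is a version of theirs in which ties are passed to later agents. Shared points are treated in~\cite{MPR12,MAMR11}, and with advice in~\cite{BZ24}.

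For regression, the model goes back to Dekel, Fischer, and Procaccia~\cite{DFP10}, and Chen et al.~\cite{CPPS18} study it in high dimensions. Huang et al.~\cite{HPMTC26} interpolate a random subset of the agents and fit the others by least squares. For agents with one point and absolute loss, this is strategyproof in expectation and has constant ratio.

Our tools have ancestors in social choice. Gibbard~\cite{Gib77} and Hylland~\cite{Hyl80} showed that, on unrestricted domains with at least three outcomes, unanimous strategyproof lottery rules are random dictatorships; see also~\cite{DPS07}. Lemma~\ref{lem:threat} is a weak quantitative statement of this kind. Barber\`a, Bogomolnaia, and van der Stel~\cite{BBS98} showed that smooth strategyproof rules split into parts controlled by single agents. Lemma~\ref{lem:transfer} is a discrete counterpart, and it starts from the standard envelope inequalities of mechanism design~\cite{Roc87}.

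The upper bound adapts an argument from explainable clustering. There, the excess cost of a point is charged to the first cut that separates it from its center~\cite{DFMR20}, and random cuts are analyzed with exponential clocks~\cite{GPSY23,MS23}. In our setting the agents play the role of the cuts.

\section{Preliminaries}

Let $\cH$ be a class of classifiers $h:\mathcal X\to\{0,1\}$. Our main example is the class of halfspaces $h(x)=\one[\langle w,x\rangle\ge b]$ with $w\in\R^d$ and $b\in\R$. Each of $n$ agents has a multiset $S_i$ of at most $k$ labeled examples, and $\ell_i(h)$ is the number of them that $h$ misclassifies. We write
$$\cost(h)=\sum_{i=1}^n\ell_i(h),\qquad \opt=\min_{h\in\cH}\cost(h).$$

A \emph{mechanism} maps a profile of reported data sets to a random classifier in $\cH$. It is \emph{strategyproof} if, for all fixed reports of the others, no agent can lower its expected loss by misreporting. It is a \emph{$\rho$-approximation} if its output satisfies $\E[\cost(h)]\le\rho\cdot\opt$ on every profile.

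By default points are \emph{private}, meaning that an agent may report any multiset of at most $k$ labeled examples. When points are \emph{public}, an agent may only change the labels of its examples. A lower bound for public points also holds for private points.

\subsection{Expressing preferences with examples}

A \emph{test} is a function $h\mapsto\one[h(x)=y]$ given by a labeled example $(x,y)$. Let $\tau_1,\tau_2,\ldots$ be tests, and let $c_1,c_2,\ldots$ be integers with $\sum_j|c_j|\le k$. To \emph{report} $u=\sum_jc_j\tau_j$ means to submit $|c_j|$ copies of the example of $\tau_j$, with the label flipped if $c_j<0$. The loss of this data set is a constant minus $u(h)$. An agent that truly holds it has \emph{utility} $u$ and wants to maximize $\E[u]$. Strategyproofness applies to every possible true data set, so we may treat any report as the truth and compare it with any other report.

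We confine the output to a subclass by adding agents whose reports never change. We call them \emph{guards}, and we call the other agents \emph{active}.

\begin{fact}\label{fact:guards}
Let $B$ be a finite set of labeled examples, and suppose that the set $\cH_0$ of classifiers consistent with $B$ is nonempty. Take $r$ active agents and, for each example in $B$, at least $\rho rk/\eta$ guards who report only that example. Then, for all reports of the active agents, a $\rho$-approximation has the following properties.
\begin{enumerate}
\item Its output lies outside $\cH_0$ with probability at most $\eta$.
\item If some classifier in $\cH_0$ is consistent with all reports, then so is the output, almost surely.
\end{enumerate}
\end{fact}
\begin{proof}
Every classifier in $\cH_0$ costs at most $rk$, and every other classifier costs at least $\rho rk/\eta$. Markov's inequality gives the first claim. In the second claim, $\opt=0$.
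\end{proof}

\section{Motivating Examples}
\label{sec:examples}

{\bf Minimizing the number of mistakes is not strategyproof.}
Consider increasing thresholds on two points $x_1<x_2$, whose labelings are $11$, $01$, and $00$. The first agent holds two copies of $(x_1,1)$ and three copies of $(x_2,0)$. The second holds two copies of $(x_2,1)$. The three labelings cost $3$, $5$, and $4$, so the optimum is $11$ and the first agent has loss $3$. If this agent flips its labels on $x_1$, the reported costs become $5$, $3$, and $2$. The output is now $00$, and its true loss drops to $2$.

\paragraph{Lotteries can set prices.}
Offer one agent a choice between a classifier $a$ and a lottery that returns $b$ with probability $3/4$ and $c$ with probability $1/4$. Giving the agent its preferred option is strategyproof. With losses $(1,0,2)$ for $(a,b,c)$ it takes the lottery, and with losses $(1,0,5)$ it takes $a$. Both loss vectors rank the classifiers in the same way, so every deterministic strategyproof mechanism treats them alike, as does every mixture of such mechanisms. Therefore, we cannot obtain our lower bounds by fixing the random coins. We must also account for prices whenever we change the strength of an agent's preference.

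\section{Two Agents and a Single Threat}
\label{sec:two}

In this section we fix the reports of all but two agents, called the \emph{owner} and the \emph{rival}. For a test $\psi$, let $\alpha(\psi)$ be the value of $\E[\psi]$ when the rival reports $\psi$ and the owner reports $-\psi$. We think of $\psi$ as a threat and of $\alpha(\psi)$ as its strength. Strategyproofness for the owner and for the rival, respectively, gives the two parts of the next fact.

\begin{fact}\label{fact:alpha}
If the rival reports $\psi$, then $\E[\psi]\ge\alpha(\psi)$ whatever the owner reports. If the owner reports $-\psi$, then $\E[\psi]\le\alpha(\psi)$ whatever the rival reports.
\end{fact}

\subsection{A threat limits the owner's control}

Suppose that the owner would like to set the value of a test $\phi$, and that $\phi=0$ whenever the threat is carried out. A rival who insists on the threat clearly limits the owner's control over $\phi$. The following lemma shows that this limit persists when the rival stops insisting.

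\begin{lemma}\label{lem:transfer}
Let $\phi,\psi$ be tests, let $\theta$ be a utility, and let $K,\Lambda,W$ be positive integers. Consider a strategyproof mechanism in which the rival and the owner can make the reports
$$r_{s,\lambda}=\theta+s\phi+\lambda\psi\qquad\text{and}\qquad o_t=(2t-1)\phi-W\psi$$
for all integers $0\le s\le K$, $0\le\lambda\le\Lambda$, and $t\in\{0,1\}$. Suppose that $\E[\psi]\ge\beta$ and $\Pr[\phi=\psi=1]\le\eta$ at every profile $(o_1,r_{s,\Lambda})$. Then
$$\frac1{2K}\sum_{t\in\{0,1\}}\ \sum_{s=0}^{K-1}\ \Pr_{(o_t,r_{s,0})}[\phi\ne t]\ \ge\ \frac{\beta-\eta}{2}-\frac{2+\Lambda/W}{K}.$$
\end{lemma}

\begin{proof}
Let $P_t(s,\lambda)$, $Q_t(s,\lambda)$, and $G_t(s,\lambda)$ be the expectations of $\phi$, $\psi$, and $r_{s,\lambda}$ at the profile $(o_t,r_{s,\lambda})$. The rival gains nothing by exchanging the reports $r_{s,\lambda}$ and $r_{s+1,\lambda}$ in either direction, so
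$$P_t(s,\lambda)\le G_t(s+1,\lambda)-G_t(s,\lambda)\le P_t(s+1,\lambda).$$
We sum over $s$ and use $0\le P_t\le1$. Repeating the argument for $\lambda$ gives
$$G_t(K,\lambda)-G_t(0,\lambda)-\sum_{s<K}P_t(s,\lambda)\in[0,1],\qquad
G_t(s,\Lambda)-G_t(s,0)-\sum_{\lambda<\Lambda}Q_t(s,\lambda)\in[0,1].$$
Now compute $G_t(K,\Lambda)-G_t(0,0)$ in two ways, through the corner $(K,0)$ and through the corner $(0,\Lambda)$. This yields
\begin{equation}\label{eq:rectangle}
\Big|\sum_{s<K}\big(P_t(s,0)-P_t(s,\Lambda)\big)+\sum_{\lambda<\Lambda}\big(Q_t(K,\lambda)-Q_t(0,\lambda)\big)\Big|\le2.
\end{equation}
The owner gains nothing by exchanging $o_0$ and $o_1$. Such an exchange alters the term involving $\phi$ by at most one, and hence $|Q_0(s,\lambda)-Q_1(s,\lambda)|\le1/W$ for all $s,\lambda$. Subtracting the cases $t=1$ and $t=0$ of~\eqref{eq:rectangle}, we obtain
$$\sum_{s<K}\big(P_1(s,0)-P_0(s,0)\big)\le\sum_{s<K}\big(P_1(s,\Lambda)-P_0(s,\Lambda)\big)+4+\frac{2\Lambda}{W}.$$
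By assumption, $P_1(s,\Lambda)\le1-\beta+\eta$, so the right side is at most $K(1-\beta+\eta)+4+2\Lambda/W$. The average in the statement equals $\frac12-\frac1{2K}\sum_{s<K}(P_1(s,0)-P_0(s,0))$, and the lemma follows.
\end{proof}

\subsection{Lower bound for public points}

\begin{theorem}\label{thm:public}
For every $d\ge1$, every strategyproof mechanism for halfspaces in $\R^d$ has approximation ratio $\Omega(k)$, even when points are public and there are $O(k^2)$ agents.
\end{theorem}

We give each of two active agents a point that matters much more to it than to the other. A good approximation must let each agent decide its own point. However, at least one of them has a threat against the other.

\begin{proof}
Let $K=64$, $A=\lfloor k/18\rfloor-K$, and $W=8(A+K)$. Since every ratio is at least one, we may assume $A\ge1$. We may also assume that the ratio $\rho$ is at most $k$.

\paragraph{The instance.}
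Take points $x_0<\cdots<x_4$ on a line. Apply Fact~\ref{fact:guards} with $B=\{(x_0,0),(x_4,1)\}$ and $\eta=1/36$. Every classifier in $\cH_0$ is nondecreasing along the line. Agent~1 holds $2A$, $2W$, and $2K$ copies of $x_1$, $x_2$, and $x_3$, respectively. Agent~2 holds $2K$, $2W$, and $2A$ copies. Each has $18(A+K)\le k$ examples.

An agent with $2c$ copies of $x$ who gives the label $1$ to $c+j$ of them incurs a loss on these copies of a constant minus $2j\,h(x)$. Measuring utility in units of two mistakes, it can thus report any integer coefficient $j\in[-c,c]$ for the test $h(x)$. All reports below are of this form.

\paragraph{Choosing the rival.}
Let agent~1 report $h(x_2)$ and let agent~2 report $-h(x_2)$. The construction is symmetric under reversing the line, flipping all labels, and exchanging the agents. We may therefore assume that $h(x_2)=0$ with probability at least $1/2$. Let agent~1 be the owner and agent~2 the rival, and put
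$$\phi=h(x_1),\qquad\psi=1-h(x_2),\qquad\omega=1-h(x_3).$$
Then $\alpha(\psi)\ge1/2$, and no classifier in $\cH_0$ has $\phi=\psi=1$.

We use Lemma~\ref{lem:transfer} with $\theta=-A\omega-W\psi$ and $\Lambda=2W$. A rival with utility $r_{s,\Lambda}=W\psi+s\phi-A\omega$ can secure $W/2-A$ by reporting $\psi$. Its truthful report therefore gives $\E[\psi]\ge1/2-(A+K)/W=3/8$. The lemma provides $t$ and $s$ such that
$$\Pr_{(o_t,r_{s,0})}[\phi\ne t]\ge\frac{3/8-1/36}{2}-\frac4{64}=\frac19.$$

\paragraph{Strengthening the owner's preference.}
Let $h_t\in\cH_0$ label $(x_1,x_2,x_3)$ by $(t,1,1)$. Consider the profile in which the owner labels all its points by $h_t$ and the rival reports $r_{s,0}$. Write $p=\Pr[\phi\ne t]$ and $q=\E[\psi]$ at this profile.

An owner with utility $o_t$ does not gain by moving to this profile, so $p+Wq\ge1/9$. The rival could label all its points by $h_t$, which gives it utility $st$ by Fact~\ref{fact:guards}. Hence $s\E[\phi]-Wq\ge st$, which implies $Wq\le Kp$. Together, these inequalities give $p\ge1/585$.

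The expected cost at this profile is at least $2Ap$. The classifier $h_t$ can err only on the rival's $2K$ copies of $x_1$, so $\opt\le2K$. We conclude that $\rho\ge A/(585K)=\Omega(k)$.
\end{proof}

\section{One Rival against Many Owners}
\label{sec:many}

From now on points are private. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following statements hold for all $k\ge1$.
\begin{enumerate}
\item For every $d\ge1$, every strategyproof mechanism for halfspaces in $\R^d$ has approximation ratio at least $c\,k\min\{k,d\}$.
\item For every $d\ge24$, there is a class of at most $2^d$ classifiers for which every strategyproof mechanism has approximation ratio at least $c\,k\min\{k,d\}$.
\end{enumerate}
Both bounds hold with $O(k^7)$ agents.
\end{theorem}

\subsection{The hard classes}

The two parts rest on the same structure. Given a number $m\ge1$ of owners, we set
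$$K=192,\qquad W=K^2m,\qquad M=KW.$$

\begin{definition}\label{def:system}
An \emph{$m$-block system} in $\cH$ consists of a finite set $B$ of labeled examples, with consistent subclass $\cH_0$, and tests
$$\phi_i,\qquad\psi_{i,a},\qquad\chi_{i,t},\qquad\xi_T\qquad\big(i\in[m],\ a\in[M],\ t\in\{0,1\},\ T\in\{0,1\}^m\big)$$
that satisfy three conditions.
\begin{enumerate}
\item[(S1)] For each $h\in\cH_0$ and each $i$, at most one of $\phi_i,\psi_{i,1},\ldots,\psi_{i,M}$ equals $1$.
\item[(S2)] For each $T$, some $h\in\cH_0$ has $\chi_{j,T_j}=1$ for all $j$. For each $T$, $i$, and $a$, some $h\in\cH_0$ has $\psi_{i,a}=1$ and $\chi_{j,T_j}=1$ for all $j\ne i$.
\item[(S3)] Let $h\in\cH_0$ and $T\in\{0,1\}^m$. If $\phi_i\ne T_i$ for at least $m/200$ indices $i$, then $\xi_T=1$. If $\xi_T=1$, then $\chi_{i,T_i}=0$ for at least $m/1000$ indices $i$.
\end{enumerate}
\end{definition}

Here $\phi_i$ is the decision that belongs to owner $i$, and the tests $\psi_{i,a}$ are threats against this owner. The test $\chi_{i,t}$ is the example that the owner holds when it wants $\phi_i=t$. Finally, $\xi_T$ is a single example that can be fitted only at the expense of many owners. We prove the next lemma in Appendix~\ref{app:systems}.

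\begin{lemma}\label{lem:systems}
For $d\ge2m$, the halfspaces in $\R^d$ contain an $m$-block system with $|B|=O(m^2)$. There is also a class of at most $2^{24m}$ classifiers that contains an $m$-block system with $B=\emptyset$.
\end{lemma}

\subsection{Approximation lower bound}

\subsubsection{Proof Overview for Theorem~\ref{thm:main}}

There are three steps. We first show that the threats in each block have constant strength on average. This uses only that a mechanism with finite ratio fits consistent data exactly.

Next, the rival reports a small random weight on every $\phi_i$ and makes no threat. Lemma~\ref{lem:transfer} shows that each owner loses its decision with constant probability. Although the argument for owner $i$ passes through profiles that are specific to $i$, all $m$ arguments end at the same random profile, so their conclusions add up. The lemma concerns an owner who cares only weakly about $\phi_i$. A mechanism could try to sell control to an owner who cares strongly, at the price of a chance of about $1/W$ that the threat is carried out. But the strong report does not say which threat the owner fears, and the mechanism cannot charge this price in $M\gg W$ disjoint threats at once.

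Finally, the rival's report makes $\xi_T=1$ with constant probability. A rival who holds only the example $\xi_T$ must do at least as well. This gives a profile with $\opt\le1$ and expected cost $\Omega(km)$.

\subsubsection{Preliminaries and Notation for Theorem~\ref{thm:main}}

Fix an $m$-block system, and assume $k\ge2K^2m$. Fix a strategyproof $\rho$-approximation with $\rho\le km$. The active agents are $m$ owners and one rival. We add guards for $B$ as in Fact~\ref{fact:guards}, with $\eta=1/M$.

We may assume that the mechanism treats the active agents symmetrically. Indeed, permuting their reports uniformly at random before running it preserves both strategyproofness and the ratio.

For $T\in\{0,1\}^m$ and $s\in\{0,\ldots,K-1\}^m$, let $\pi(T,s)$ be the profile in which each owner $j$ reports $k\chi_{j,T_j}$ and the rival reports $\sum_js_j\phi_j$. When we study owner $i$, we fix the other owners at these reports and apply Section~\ref{sec:two} to owner $i$ and the rival. In particular, the strengths $\alpha(\psi_{i,a})$ may depend on $(T_j)_{j\ne i}$.

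\subsubsection{The Two Main Lemmas and the Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:threat}
For every $i$ and every $(T_j)_{j\ne i}$, we have
$$\frac1M\sum_{a=1}^M\alpha(\psi_{i,a})\ge\frac1{12}.$$
\end{lemma}

\begin{lemma}\label{lem:each}
Let $T$ and $s$ be independent and uniformly distributed. For every $i$, we have
$$\E_{T,s}\ \Pr_{\pi(T,s)}[\phi_i\ne T_i]\ge\frac1{96}.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\rho\ge km/200000$ in the setting above. Let $N$ be the number of indices $i$ with $\phi_i\ne T_i$. By Lemma~\ref{lem:each}, there are $T$ and $s$ such that $\E[N]\ge m/96$ at $\pi(T,s)$. Since $N\le m$,
$$\Pr_{\pi(T,s)}[N\ge m/200]\ge\frac1{96}-\frac1{200}.$$
By (S3) and Fact~\ref{fact:guards}, the probability of $\xi_T=1$ at this profile is at least $\frac1{96}-\frac1{200}-\eta$.

Now replace the rival's data by the single example $\xi_T$. The rival could still make its old report, so the probability of $\xi_T=1$ does not decrease. At the new profile, the output therefore lies in $\cH_0$ and has $\xi_T=1$ with probability at least
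$$\frac1{96}-\frac1{200}-2\eta\ge\frac1{200}.$$
By (S3), every such output costs at least $km/1000$. By (S2), some classifier fits all guards and owners, so $\opt\le1$. Hence $\rho\ge km/200000$. This also holds trivially if our assumption $\rho\le km$ fails.

It remains to choose $m$. For $k<2K^2$, the theorem follows from $\rho\ge1$ if $c$ is small enough. For halfspaces with $d=1$, it follows from Theorem~\ref{thm:public}. Otherwise, we apply Lemma~\ref{lem:systems} with
$$m=\min\big\{\lfloor d/2\rfloor,\lfloor k/(2K^2)\rfloor\big\}\qquad\text{or}\qquad m=\min\big\{\lfloor d/24\rfloor,\lfloor k/(2K^2)\rfloor\big\}$$
for the first and second part, respectively. In both cases $m=\Omega(\min\{k,d\})$. Each of the $O(m^2)$ examples in $B$ needs at most $km(m+1)kM=O(k^2m^3)$ guards, so there are $O(k^7)$ agents.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:threat}}

Take two distinct threats $\psi=\psi_{i,a}$ and $\psi'=\psi_{i,a'}$. It suffices to show that $\alpha(\psi)+\alpha(\psi')\ge1/6$, because we can then average over all pairs. Give the owner utility $u=2\psi+\psi'$ and the rival utility $v=\psi+2\psi'$. If both threats were weak, then each agent could veto the other's favorite and obtain its own, which is impossible.

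To make this precise, consider the profile where the owner reports $\psi-24\psi'$ and the rival reports $v$. Let $p=\E[\psi]$ and $p'=\E[\psi']$ at this profile.

An owner with utility $\psi-24\psi'$ could report $-\psi'$. By Fact~\ref{fact:alpha}, this gives it utility at least $-24\alpha(\psi')$. Thus $p-24p'\ge-24\alpha(\psi')$, and so
$$p'\le\alpha(\psi')+\frac1{24}.$$
The rival could report $\psi$. By (S1) and (S2), all reports would then be consistent with a classifier in $\cH_0$, so the output would have $\psi=1$ almost surely. Thus $p+2p'\ge1$. Combining the two bounds,
$$2p+p'\ge2-3p'\ge\frac{15}8-3\alpha(\psi').$$

At the truthful profile $(u,v)$, the owner must get at least $2p+p'$. By the symmetry of the mechanism, the same argument applies with the two agents and the two threats exchanged. The rival therefore gets at least $\frac{15}8-3\alpha(\psi)$. On the other hand, $u+v=3(\psi+\psi')$ has expectation at most $3+3\eta$, by (S1) and Fact~\ref{fact:guards}. It follows that
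$$\alpha(\psi)+\alpha(\psi')\ge\frac14-\eta\ge\frac16.$$
This proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:each}}

Fix $T_j$ and $s_j$ for all $j\ne i$. We write $\E_i$ for the average over $T_i$ and $s_i$. For each $a\in[M]$, let $\pi_a(T,s)$ be obtained from $\pi(T,s)$ by changing the report of owner $i$ to
$$(2T_i-1)\phi_i-W\psi_{i,a}.$$

\paragraph{An owner with a weak preference.}
Apply Lemma~\ref{lem:transfer} with
$$\phi=\phi_i,\qquad\psi=\psi_{i,a},\qquad\theta=\sum_{j\ne i}s_j\phi_j,\qquad\Lambda=W.$$
The required reports contain at most $Km+W\le k$ examples. By (S1), we have $\Pr[\phi=\psi=1]\le\eta\le1/K$ at every profile.

To find $\beta$, note that $\theta+\sigma\phi$ takes values in $[0,Km]$ for $0\le\sigma\le K$. A rival with utility $\theta+\sigma\phi+W\psi$ can secure $W\alpha(\psi)$ by reporting $\psi$. Its truthful report therefore gives
$$\E[\psi]\ge\alpha(\psi)-\frac{Km}{W}=\alpha(\psi)-\frac1K.$$
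With this value of $\beta$, Lemma~\ref{lem:transfer} yields
$$\E_i\Pr_{\pi_a(T,s)}[\phi_i\ne T_i]\ge\frac{\alpha(\psi_{i,a})-2/K}2-\frac3K=\frac{\alpha(\psi_{i,a})}2-\frac4K.$$
Averaging over $a$ and using Lemma~\ref{lem:threat}, we get
\begin{equation}\label{eq:weak}
\frac1M\sum_{a=1}^M\E_i\Pr_{\pi_a(T,s)}[\phi_i\ne T_i]\ge\frac1{24}-\frac1{48}=\frac1{48}.
\end{equation}

\paragraph{An owner with a strong preference.}
At $\pi_a(T,s)$, the loss of owner $i$ is $\one[\phi_i\ne T_i]+W\psi_{i,a}$. This owner could report $k\chi_{i,T_i}$ and move to $\pi(T,s)$. Strategyproofness gives
$$\Pr_{\pi_a(T,s)}[\phi_i\ne T_i]\le\Pr_{\pi(T,s)}[\phi_i\ne T_i]+W\Pr_{\pi(T,s)}[\psi_{i,a}=1].$$
The profile $\pi(T,s)$ does not depend on $a$. Hence (S1) and Fact~\ref{fact:guards} imply
$$\frac1M\sum_{a=1}^MW\Pr_{\pi(T,s)}[\psi_{i,a}=1]\le W\Big(\frac1M+\eta\Big)=\frac2K=\frac1{96}.$$
Together with~\eqref{eq:weak}, this shows that $\E_i\Pr_{\pi(T,s)}[\phi_i\ne T_i]\ge1/96$. Averaging over the remaining coordinates of $T$ and $s$ completes the proof. \qed

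\subsection{A matching upper bound}
\label{sec:upper}

\emph{Random serial dictatorship} visits the agents in a uniformly random order, starting with the whole class $\cH$. Each agent keeps those remaining classifiers that minimize its reported loss, and the mechanism returns any survivor. This is strategyproof for every order. An agent cannot affect the set that it receives, and a truthful report gives it the smallest loss available in that set.

\begin{theorem}\label{thm:upper}
If $\cH$ labels the reported points in at most $L$ different ways, then random serial dictatorship has expected cost at most $\big(1+k(1+\ln L)\big)\cdot\opt$.
\end{theorem}

\begin{proof}
Identify classifiers that agree on all reported points. Generate the order by independent exponential arrival times $\tau_1,\ldots,\tau_n$ with mean one. The output $\widehat h$ minimizes the vector of losses lexicographically in this order. Fix an optimal classifier $h^*$, and define
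$$U(h)=\{i:\ell_i(h)>\ell_i(h^*)\},\qquad\tau(h)=\min_{i\in U(h)}\tau_i,$$
with $\tau(h)=0$ if $U(h)$ is empty. Then $\cost(\widehat h)\le\opt+k|U(\widehat h)|$.

Consider the pairs $(i,j)$ such that $j<\ell_i(h^*)$ and some classifier has $\ell_i(h)=j$. There are at most $\opt$ such pairs. For each, let $g_{i,j}$ be the lexicographic minimizer among the classifiers with $\ell_i(h)=j$, with ties broken by a fixed rule. Neither $g_{i,j}$ nor $\tau(g_{i,j})$ depends on $\tau_i$.

Suppose that $U(\widehat h)$ is nonempty, and let $i$ be the first agent whose loss differs between $\widehat h$ and $h^*$. Then $j=\ell_i(\widehat h)<\ell_i(h^*)$. Moreover, $\widehat h$ has the same losses as $g_{i,j}$, and $\tau_i<\tau(g_{i,j})$. Since $\Pr[\tau_i<x]\le x$,
$$\E|U(\widehat h)|\le\sum_{(i,j)}\E\big[|U(g_{i,j})|\,\tau(g_{i,j})\big]\le\opt\cdot\E\Big[\max_h|U(h)|\,\tau(h)\Big].$$
For each fixed $h$, the variable $|U(h)|\,\tau(h)$ is either zero or exponential with mean one. By a union bound, the last expectation is at most $\int_0^\infty\min\{1,Le^{-x}\}\,dx=1+\ln L$.
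\end{proof}

For $k\ge d\ge24$, Theorems~\ref{thm:main} and~\ref{thm:upper} show that the optimal worst-case ratio over classes of at most $2^d$ classifiers is $\Theta(kd)$. Halfspaces in $\R^d$ have VC dimension $d+1$, so the Sauer--Shelah lemma gives $L\le(nk+1)^{d+1}$. The upper bound is then $O(kd\log k)$ whenever $n$ is polynomial in $k$.

\section{Conclusion}

We have shown that lotteries do not remove the dependence on the dimension in strategyproof classification. When agents report data sets of size $k\ge d$, one conflicting example can force $\Omega(kd)$ mistakes in expectation, and random serial dictatorship is optimal up to a constant factor in the worst case over classes of size $2^d$. When only labels are private, a factor $\Omega(k)$ is still unavoidable.

Three questions remain. The first is whether a ratio that depends only on $k$ is possible as $d\to\infty$. Our bound stops growing at $d\approx k$ because the rival needs examples in every block, and it shows that such a ratio would have to be $\Omega(k^2)$. The second is whether the dimension matters when points are public. The last step of our proof, where the rival trades its whole data set for one example, is unavailable there. The third is to close the logarithmic gap for halfspaces.

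\appendix

\section{Constructing the Block Systems}
\label{app:systems}

This appendix proves the two parts of Lemma~\ref{lem:systems}.

\subsection{The finite class}

A classifier is a pair $(y,e)$, where $y\in\{0,1\}^m$ and $e\in\{\bot\}\cup([m]\times[M])$. We require $y_i=0$ whenever $e\in\{i\}\times[M]$. The domain contains one point for each of the following tests, and a classifier labels that point by the value of the test:
$$\phi_i=y_i,\qquad\psi_{i,a}=\one[e=(i,a)],\qquad\chi_{i,t}=\one[y_i=t],\qquad\xi_T=\one\big[\|y-T\|_1\ge m/200\big].$$
Let $B=\emptyset$. Conditions (S1) and (S3) are immediate. For (S2), use the classifier $(T,\bot)$ and the classifiers $(y,(i,a))$, where $y$ is $T$ with its $i$th bit set to zero. Since $K^3<2^{23}$, the class has size at most
$$2^m(1+mM)\le2^{m+23}m^2\le2^{24m}.$$

\subsection{Halfspaces}

By using only points of a subspace, we may assume $d=2m$. We first describe the system by linear inequalities in a parameter $z=(z_1,\ldots,z_m)$, where $z_i=(u_i,v_i)\in\R^2$. We then turn each inequality into a labeled example.

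\paragraph{The inequalities.}
Let $P$ be the convex polygon with the $M+1$ vertices $(u,u^2)$ for
$$u\in\Big\{0,\frac1{2M},\ldots,\frac{M-1}{2M},1\Big\}.$$
Its first coordinate ranges over $[0,1]$. Cut off each of the first $M$ vertices by a line close to that vertex. This gives closed halfplanes $C_1,\ldots,C_M$ such that the sets $C_a\cap P$ have nonempty interior, are pairwise disjoint, and lie in $\{u<1/2\}$. Define the affine functions
$$D_{i,0}(z)=u_i,\qquad D_{i,1}(z)=1-u_i.$$
For $z\in P^m$, we have $D_{i,t}(z)=|u_i-t|\in[0,1]$. The subclass $\cH_0$ will correspond to $P^m$, and the tests to
$$\phi_i:\ u_i\ge\frac12,\qquad\psi_{i,a}:\ z_i\in C_a,\qquad\chi_{i,t}:\ D_{i,t}\le\frac1{1000},\qquad\xi_T:\ \sum_{i=1}^mD_{i,T_i}\ge\frac m{500}.$$

\paragraph{The examples.}
These tests and the facets of $P^m$ involve finitely many hyperplanes. Choose $p\in\R^{2m}$ on none of them. The halfspaces that label the origin by $0$ are exactly the classifiers
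$$h_z(x)=\one[\langle z-p,x\rangle\ge1],\qquad z\in\R^{2m}.$$
For one of our hyperplanes $\{z:\langle w,z\rangle=\gamma\}$, let $x=w/(\gamma-\langle w,p\rangle)$. Then $h_z(x)=1$ exactly when $z$ lies on the closed side of the hyperplane that does not contain $p$. With the appropriate label on $x$, each inequality thus becomes a test, except that it may become strict.

Let $B$ consist of the origin with label $0$ and one example for each facet of $P^m$. Then $|B|=1+m(M+1)=O(m^2)$. Every classifier in $\cH_0$ has the form $h_z$ with $z\in P^m$, and every interior point of $P^m$ gives a classifier in $\cH_0$.

\paragraph{The three conditions.}
The following checks hold whether or not each inequality is strict. Condition (S1) follows from the choice of the halfplanes $C_a$.

For (S2), we choose the blocks $z_j$ separately. The interior of $P$ contains points with $|u-t|<1/1000$ for each $t\in\{0,1\}$, and it meets the interior of each $C_a$.

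For (S3), note that $\phi_i\ne T_i$ implies $D_{i,T_i}\ge1/2$. If this happens for at least $m/200$ indices, then $\sum_iD_{i,T_i}\ge m/400>m/500$, and so $\xi_T=1$. Conversely, suppose that $\xi_T=1$, so that the sum is at least $m/500$. The indices with $\chi_{i,T_i}=1$ contribute at most $m/1000$ in total, and every other index contributes at most one. Hence at least $m/1000$ indices have $\chi_{i,T_i}=0$. \qed

\end{document}
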